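# A Sharp Lower Bound for Unbiased Splitting, and the Price of Adaptivity

Claude

*Autonomous unpublished manuscript*

**Abstract:** Following Cérou and Guyader, we measure the cost of estimating a small probability α by the number of simulated trajectories. We consider all algorithms that restart a discrete-time simulator from histories already produced and return a bounded estimate that is unbiased whatever the dynamics. For every process, the infimum of cost times variance over this class is the square of a martingale Hardy norm. It is approached by a splitting scheme with a control variate, tuned to the process. For real Markov chains with nondecreasing committor, jumps allowed, adaptive multilevel splitting matches up to a constant the mean relative error ε of any such algorithm, using O(ε⁻¹ log(1/α)) times its budget. No single algorithm avoids this logarithm. For a class of light-tailed queues, adaptive splitting is optimal up to constants at polynomial cost, even when every algorithm of the class has exponentially large cost times relative variance.

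**Keywords:** Hardy spaces; Lower bounds; Multilevel splitting; Rare events.

**Mathematics Subject Classification:** 65C05; 65C35; 60G42; 60K25.

## 1. INTRODUCTION

Consider a process started at $x_0\in(0,M)$, and the probability $\alpha$ that it reaches $M$ before $0$. Write $L=\log(1/\alpha)$. For continuous strong Markov processes on the line, Cérou and Guyader [4] introduced adaptive multilevel splitting (AMS). They proved that it has the asymptotic variance of classical splitting with well-placed levels, so that nothing is lost by choosing the levels during the run.

Two questions remain. The first is whether an entirely different use of the simulator could do better. The second is whether adaptivity is still free when the process jumps, as in the queueing application suggested in [4, Section 6.4].

We answer both in discrete time and in the cost model of [4, Section 6.1], where each trajectory costs one unit wherever it starts. The competitors are the *admissible* algorithms. They may restart from any history they have seen and may be tuned to the process, but their output must be bounded and remain unbiased if the dynamics is changed.

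- **Variance.** For any process on any standard Borel space, the best product of cost and variance is $B^2$, where $B$ is the norm of the indicator of the event in the dual of the martingale space bmo. Naive Monte Carlo pays an $L^2$ norm, and splitting replaces it by a Hardy norm. For $\alpha\le1/2$, one always has $B\ge\alpha(1+\log\frac1{2\alpha})$.
- **Adaptivity.** Consider a real Markov chain with $\alpha\le e^{-2}$ whose probability of success (the committor) is nondecreasing in the starting point. Whatever mean relative error $\varepsilon$ an admissible algorithm achieves with $N$ trajectories, AMS achieves $O(\varepsilon)$ with $O(NL/\varepsilon)$. An example shows that the factor $L$ is unavoidable.
- **Queues.** For the M/M/1 queue simulated from departure to departure, with load $\rho<(\sqrt5-1)/2$, the ratio $B^2/\alpha^2$ is exponential in $M$. Yet the optimal cost of a fixed small mean relative error is of order $M^{\log(1+1/\rho)/\log(1+\rho)}$, and AMS attains it.

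Section 2 defines the algorithms. Section 3 treats the variance, and Section 4 the mean error. Section 5 is devoted to queues. Section 6 gives the example on adaptivity and discusses earlier work.

## 2. THE ALGORITHMS

A process $(X_t)_{t\in\mathbb N}$ starts at $x_0$ in a standard Borel space and is frozen at its entrance time $T\ge1$ into a terminal set. A *history* is a path $h=(x_0,\dots,x_t)$ with $t\le T$. A *model* specifies the law of the next state given any history, in such a way that $T<\infty$ a.s. from every history. It need not be Markov.

We write $\mathbb P_h$ for the law of the complete trajectory extending $h$, and $(\mathcal F_t)$ for the natural filtration. We fix an event $A$, and set $f=\mathbf 1_A$ and $\alpha=\mathbb P(A)\in(0,1)$.

At its $j$th *call*, an algorithm chooses a history $h_j$, which is either $(x_0)$ or a prefix of an earlier trajectory. It then receives a trajectory $Y_j$ with law $\mathbb P_{h_j}$. Choices may be adaptive and randomized. After $N$ calls, the algorithm returns $\hat\alpha$.

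**Definition.** An algorithm is *admissible* if $|\hat\alpha|$ is bounded by a constant and if, under every model, it stops a.s. and $\hat\alpha$ is unbiased for the probability of $A$.

Every process is Markov in its own history. Hence classical splitting with finitely many levels and bounded factors is admissible, and so is fixed-effort splitting.

For a real process, let $T$ be the exit time from $(0,M)$ and $A=\{X_T\ge M\}$. We use AMS in the discrete-time form of [2], with parameters $1\le k<n$.

- *Step 1.* Simulate $n$ trajectories and set $\omega=1/n$.
- *Step 2.* Let $z$ be the $(n-k)$th smallest of their maxima, and $K$ the number of maxima not exceeding $z$. If $z\ge M$ or $K=n$, go to Step 4.
- *Step 3.* Replace each of these $K$ trajectories by a new continuation of a uniformly chosen survivor, from its first passage strictly above $z$. Multiply $\omega$ by $1-K/n$ and return to Step 2.
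- *Step 4.* Output $\omega$ times the number of current trajectories in $A$.

With a *cap*, one also goes to Step 4 whenever Step 3 would bring the number of calls above the cap.

It is convenient to reveal the trajectories record by record. A particle is then either dead, or carries a history ending at a strict record, called its position. Initially all positions are $x_0$. There are two moves.

- *Advance.* If more than $k$ particles are alive and the lowest position $z$ is below $M$, each particle at $z$ runs until its next record. It dies if there is none.
- *Refill.* If between $1$ and $k$ particles are alive, the dead ones are replaced by independent uniform copies of living ones. The weight $\omega$ is multiplied by the fraction that was alive.

This is the same algorithm. Under any model, both moves preserve the conditional mean of $\omega\sum_i\mathbb P_{h_i}(A)$, the sum being over living particles. This remains true if refills are discontinued and all particles are run to the end. Thus capped AMS is admissible.

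## 3. OPTIMAL VARIANCE

Set
$$u_t=\mathbb E[f\mid\mathcal F_t],\qquad \sigma_t^2=\operatorname{Var}(u_t\mid\mathcal F_{t-1}),\qquad s=\Big(\sum_{t\ge1}\sigma_t^2\Big)^{1/2},$$
and
$$B=\sup\big\{\operatorname{Cov}(f,g):\ g\text{ bounded},\ \operatorname{Var}(g\mid\mathcal F_t)\le1\text{ a.s. for all }t\ge0\big\}.$$
The constraint on $g$ defines the unit ball of bmo. The number $\mathbb Es$ is the usual norm of $f-\alpha$ in the Hardy space $h^1$.

**Theorem 1.** *For every model,*
$$\inf\ \mathbb E[N]\operatorname{Var}(\hat\alpha)=B^2,$$
*where the infimum is over admissible algorithms with $\mathbb EN<\infty$. Moreover $\mathbb Es\le B\le\sqrt2\,\mathbb Es$. If $\alpha\le1/2$, then*
$$B\ge\alpha\Big(1+\log\frac1{2\alpha}\Big),\tag{1}$$
*and no larger function of $\alpha$ alone is a valid bound.*

For bounded $g$ and real $z$, the laws $\mathbb P_h^z=e^{zg}\mathbb P_h/\mathbb E_he^{zg}$ form a model. The likelihood ratio of a run under this model is
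$$\Lambda_z=\prod_{j\le N}\frac{e^{zg(Y_j)}}{\mathbb E_{h_j}e^{zg}}.$$
By induction on $j$, the law of $Y_j$ on $\{N\ge j\}$ is absolutely continuous with respect to $\mathbb P$. So an almost sure bound on $\operatorname{Var}(g\mid\mathcal F_t)$ holds a.s. at every $h_j$.

The proof rests on three lemmas. The first is a version of Wolfowitz's sequential information inequality [17].

**Lemma 1.** *An admissible algorithm with $\mathbb EN<\infty$ satisfies $\mathbb E[N]\operatorname{Var}(\hat\alpha)\ge B^2$.*

*Proof.* Take $g$ as in the definition of $B$, and put $c=\operatorname{Cov}(f,g)$ and $D=\hat\alpha-\alpha$. As $z\to0$,
$$-\mathbb E\log\Lambda_z=\mathbb E\sum_{j\le N}\big(\log\mathbb E_{h_j}e^{zg}-z\,\mathbb E_{h_j}g\big)\le\frac{z^2}2\,\mathbb EN+o(z^2).$$
By Pinsker's inequality, the law of the run converges in total variation. Since $D$ is bounded, $\mathbb E^zD^2\to\mathbb ED^2$. Unbiasedness gives $\mathbb E^zD=cz+o(z)$.

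For real $\gamma$, Jensen's inequality yields
$$\mathbb E\log\Lambda_z\le\log\mathbb E^ze^{-\gamma zD}=z^2\Big(-\gamma c+\frac{\gamma^2}2\,\mathbb ED^2\Big)+o(z^2).$$
Hence $\mathbb EN-2\gamma c+\gamma^2\mathbb ED^2\ge0$ for all $\gamma$, which gives $c^2\le\mathbb EN\cdot\mathbb ED^2$. □

A *rule* is a predictable nondecreasing sequence $(\nu_t)_{t\ge1}$, bounded above and below by positive constants, and constant from some deterministic time $m$ on. Its final value is written $\nu_\infty$.

**Lemma 2.** *For every rule, there is an admissible algorithm with*
$$\mathbb EN=\mathbb E\nu_T\le\mathbb E\nu_\infty,\qquad\operatorname{Var}(\hat\alpha)=\mathbb E\sum_t\sigma_t^2/\nu_t .$$

*Proof.* Start with one particle and set $\nu_0=1$. Just before step $t$, replace each unfrozen particle by $\lfloor\nu_t/\nu_{t-1}\rfloor$ or $\lceil\nu_t/\nu_{t-1}\rceil$ copies, with mean $\nu_t/\nu_{t-1}$. Under any model, the sum of a function $\varphi$ of the history over the particles making step $t$ has expectation $\mathbb E[\nu_t\varphi;\,T\ge t]$.

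For $t\ge2$, one copy follows the existing trajectory and each other copy costs a call. Therefore $\mathbb EN=\mathbb E\nu_T$.

Regard $u_t$ as the fixed function $h\mapsto\mathbb P_h(A)$ of the given model, and return
$$\hat\alpha=u_0+\sum_{t\ge1}\ \sum_{\text{particles making step }t}\frac{u_t-u_{t-1}}{\nu_t}.\tag{2}$$
The number of particles is bounded and the sums telescope from time $m$ on, so $\hat\alpha$ is bounded. Under any model $\mathbb Q$, its mean is $u_0+\mathbb E_{\mathbb Q}[f-u_0]=\mathbb Q(A)$. Under $\mathbb P$, the summands are orthogonal martingale differences, which gives the variance. □

When all ratios $\nu_t/\nu_{t-1}$ are integers, (2) telescopes to the classical estimator, the total weight of the successful particles. In general it adds a control variate that cancels the rounding noise.

**Lemma 3.** *For $0<\delta<1$, some rule satisfies $\mathbb E\nu_\infty\le B+\delta$ and $\mathbb E\sum_t\sigma_t^2/\nu_t\le B+\delta$.*

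*Proof.* Choose $m\ge1$ with $\mathbb E(f-u_m)^2\le\delta^2$. We minimize
$$F(\nu)=\mathbb E\Big[\nu_m+\sum_{t\le m}\sigma_t^2/\nu_t\Big]$$
over predictable sequences $\delta\le\nu_1\le\dots\le\nu_m$. Since $\sigma_t\le1$, truncating $\nu$ at $\sqrt m$ does not increase $F$. The truncated sequences form a closed bounded convex subset of $(L^2)^m$, on which $F$ is convex and continuous. So a bounded minimizer $\nu$ exists. We take a version that satisfies the constraints at every history.

For $0\le r<m$ and $G\in\mathcal F_r$, we may add a positive multiple of $\mathbf 1_G$ to $\nu_{r+1},\dots,\nu_m$. Differentiating $F$ in this direction gives
$$\mathbb E\Big[\sum_{r<t\le m}\sigma_t^2/\nu_t^2\ \Big|\ \mathcal F_r\Big]\le1 .$$
The left side is $\operatorname{Var}(g\mid\mathcal F_r)$ for the bounded variable $g=\sum_{t\le m}(u_t-u_{t-1})/\nu_t$. Hence
$$\mathbb E\sum_{t\le m}\sigma_t^2/\nu_t=\operatorname{Cov}(f,g)\le B.$$
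Differentiating $F$ in the direction $\delta-\nu$ gives
$$\mathbb E(\nu_m-\delta)\le\mathbb E\sum_{t\le m}\sigma_t^2(\nu_t-\delta)/\nu_t^2\le B.$$
Finally, set $\nu_t=\nu_m$ for $t>m$. The remaining terms contribute at most $\mathbb E(f-u_m)^2/\delta\le\delta$. □

*Proof of Theorem 1.* The three lemmas give the value of the infimum.

For any rule, the Cauchy–Schwarz inequality gives
$$(\mathbb Es)^2\le\mathbb E\nu_\infty\cdot\mathbb E[s^2/\nu_\infty]\le\mathbb E\nu_\infty\cdot\mathbb E\sum_t\sigma_t^2/\nu_t.$$
So $\mathbb Es\le B$ by Lemma 3.

The converse is Fefferman's inequality [8, 12], whose proof we recall. Let $s_t^2=\sum_{r\le t}\sigma_r^2$, and let $e_t^2$ be the conditional variance of the $t$th martingale increment of a test function $g$. Then
$$\operatorname{Cov}(f,g)^2\le\mathbb E\sum_t\frac{\sigma_t^2}{s_t}\cdot\mathbb E\sum_r(s_r-s_{r-1})\sum_{t\ge r}e_t^2\le2\mathbb Es\cdot\mathbb Es .$$

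To prove (1), write $v=\min(u,1-u)$ for $u\in[0,1]$, and define
$$U(u,\nu)=\begin{cases}2v\big(1+\log\frac1{2v}\big),&0<\nu\le v,\\[2pt] \nu-v^2/\nu+2v\big(1+\log\frac1{2\nu}\big),&v\le\nu\le1/2,\\[2pt] \nu+u(1-u)/\nu,&\nu\ge1/2.\end{cases}$$
This function is continuous. Its derivative in $\nu$ is respectively $0$, $(1-v/\nu)^2$ and $1-u(1-u)/\nu^2$, so it is nondecreasing in $\nu$. It is $C^1$ in $u$, and piecewise $\partial_u^2U\ge-2/\nu$. Hence, for any rule,
$$\mathbb E[U(u_t,\nu_{t+1})\mid\mathcal F_{t-1}]\ge U(u_{t-1},\nu_t)-\sigma_t^2/\nu_t .$$
Sum over $t$ and use $U(0,\nu)=U(1,\nu)=\nu$. We obtain
$$\mathbb E\nu_\infty+\mathbb E\sum_t\sigma_t^2/\nu_t\ge U(\alpha,\nu_1)\ge2\alpha\Big(1+\log\frac1{2\alpha}\Big).$$
Lemma 3 now gives (1).

For sharpness, take a chain that climbs $m$ levels, each step succeeding with probability $\alpha^{1/m}$ and otherwise leading to $0$. Use $\nu_t=\min(1/2,\max_{r<t}u_r)$. As $m\to\infty$, the cost and variance in Lemma 2 tend to
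$$\alpha+\int_\alpha^{1/2}\frac\alpha y\,dy\qquad\text{and}\qquad\int_\alpha^1\frac{\alpha\,dy}{\min(y,1/2)}.$$
Both equal the right side of (1). □

## 4. MEAN RELATIVE ERROR

With jumps, the variance can be dominated by events that a run almost never sees. We therefore also study
$$\operatorname{err}=\mathbb E|\hat\alpha/\alpha-1|.$$
For an unbiased estimator, $\operatorname{err}=2\mathbb E(1-\hat\alpha/\alpha)_+$.

**Hypothesis (H).** The process is a real Markov chain, $T$ is its exit time from $(0,M)$, and $A=\{X_T\ge M\}$. The committor $q(x)=\mathbb P_x(A)$ is nondecreasing, and $L\ge2$.

Here $q=1$ on $[M,\infty)$. Monotonicity of $q$ is automatic in the continuous setting of [4]. It also holds for all stochastically monotone chains.

Let $x_0=y_0<y_1<\dots<y_R$ be the strict records of a trajectory. With $\mathbb P^*=\mathbb P(\,\cdot\mid A)$, set
$$\Delta_j=\frac{q(y_j)}{q(y_{j-1})}-1,\qquad W=\sum_{j=1}^R\Delta_j,\qquad\Phi(\lambda)=\mathbb E^*\min(1,W/\lambda).$$
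On $A$ we have $\sum_j\log(1+\Delta_j)=L$, so $W\ge L$.

Suppose the chain cannot skip levels and passes them with conditional probabilities $p_j$. Then $W=\sum_j(1-p_j)/p_j$ on $A$. Thus $W$ is the variance formula of [4], evaluated at the levels that a successful trajectory actually visits.

**Theorem 2.** *Assume (H).*

*(a) An admissible algorithm making at most $N\ge2$ calls has $\operatorname{err}\ge\Phi(N)/6$.*

*(b) AMS with a cap of at least $n(L+2)$ satisfies, for every $\lambda>0$,*
$$\operatorname{err}\le8\Phi(\lambda)+10\sqrt{\lambda\Phi(\lambda)/k}.$$

*(c) Suppose some admissible algorithm has $\operatorname{err}\le\varepsilon$ with at most $N\ge2$ calls. Then AMS with $k=\lceil N/\varepsilon\rceil$, $k<n\le2k$ and cap $2k(L+2)$ has $\operatorname{err}\le73\varepsilon$.*

Again we need three lemmas. The likelihood ratio of a real tilt is not bounded uniformly in $N$, which prevents its direct use against a mean absolute error. The first lemma uses an imaginary tilt instead.

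**Lemma 4.** *Let $N\ge2$, and let $g$ be bounded with $\operatorname{Var}(g\mid\mathcal F_t)\le1/N$ for all $t$. An admissible algorithm making at most $N$ calls has*
$$\operatorname{err}\ge\tfrac12\big|\mathbb E^*e^{ig}-\mathbb Ee^{ig}\big|.$$

*Proof.* For real $b$,
$$|\mathbb E_he^{ibg}|\ge\mathbb E_h\cos\big(b(g-\mathbb E_hg)\big)\ge1-b^2/(2N).$$
Since $g$ is bounded, the denominators of $\Lambda_z$ stay uniformly away from $0$ on a thin open rectangle containing the segment $[0,i]$. On this rectangle, $\Lambda_z$ is bounded and holomorphic in $z$. Unbiasedness gives
$$\mathbb E[(\hat\alpha-\alpha)\Lambda_z]=\frac{\mathbb E[(f-\alpha)e^{zg}]}{\mathbb Ee^{zg}}$$
for real $z$, and hence for $z=i$. It remains to note that $|\Lambda_i|\le(1-\frac1{2N})^{-N}\le2$ and $|\mathbb Ee^{ig}|\le1$. □

Write $W(h)$ for the part of $W$ accumulated along a history $h$.

**Lemma 5.** *For every history $h$, $\mathbb E_h[W-W(h)]\le1$.*

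*Proof.* Let $h$ be nonterminal, with endpoint $x$ and maximum $y$. Let $D$ be the event that no further record occurs, and let $\Delta$ be the next term of $W$, with $\Delta=0$ on $D$. By the Markov property, $q(x)=q(y)\,\mathbb E_h[1+\Delta;D^c]$. Thus
$$\mathbb E_h\Delta=\frac{q(x)}{q(y)}-1+\mathbb P_h(D)\le\mathbb P_h(D),\tag{3}$$
with equality if $x=y$. Apply this at $h$ and at each later record below $M$, and sum. The corresponding events $D$ are disjoint. □

**Lemma 6.** *AMS without a cap stops a.s., and*
$$\mathbb E(1-\hat\alpha/\alpha)_+\le2\Phi(\lambda)+\sqrt{6\lambda\Phi(\lambda)/k}.$$

*Proof.* Each new trajectory succeeds with conditional probability at least $\alpha$, and successful trajectories are never removed. So the algorithm stops.

Let $G=A\cap\{W\le\lambda\}$. For a living particle with history $h_i$, let $q_i$ be the committor at its position, and put
$$v_i=\mathbb P_{h_i}(G)\le q_i,\qquad w_i=\mathbb E_{h_i}[W-W(h_i);\,G].$$
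All three quantities are $0$ for a dead particle. The processes $Z=\omega\sum q_i$ and $V=\omega\sum v_i$ are bounded martingales indexed by the moves, and $Z$ runs from $\alpha$ to $\hat\alpha$.

Let $\tau\le\infty$ be the first time at which $Z>2\alpha$. We claim that the bounded process
$$\Psi=\omega^2\sum_{i\ne j}v_iv_j+2\omega^2\sum_iv_iq_i+\frac{4\alpha}k\,\omega\sum_iw_i$$
is a supermartingale up to time $\tau$. Below, primes denote values after a move, and expectations are conditional on the past.

*Advance at level $z$.* Particles move independently, so the first term keeps its mean. For a moving particle, put $d_i=\mathbb E[v_i'(q_i'/q(z)-1)]\ge0$. Then
$$\mathbb E[v_i'q_i']=v_iq_i+q(z)d_i,\qquad\mathbb Ew_i'=w_i-d_i .$$
The mean increment of $\Psi$ is therefore $\omega\big(2\omega q(z)-4\alpha/k\big)\sum d_i$. More than $k$ particles lie at or above $z$, so $k\omega q(z)\le Z\le2\alpha$. The increment is nonpositive.

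*Refill with $\ell=n-K$ survivors.* Put $S_1=\sum v_i$ and $S_2=\sum v_i^2$. Then
$$\mathbb E\sum_{i\ne j}v_i'v_j'=S_1^2-S_2+\frac{2K}\ell S_1^2+\frac{K(K-1)}{\ell^2}S_1^2\le\frac{n^2}{\ell^2}S_1^2-S_2 .$$
Since $\omega'=\omega\ell/n$, the first term of $\Psi$ gains at most $(\omega^2-\omega'^2)S_2$ in mean. The second loses $2\omega(\omega-\omega')\sum v_iq_i$, which is at least as much. The third keeps its mean. This proves the claim.

Let $v_0=\mathbb P(G)$ and $w_0=\mathbb E[W;G]$. Then $v_0\le w_0\le\alpha\lambda\Phi(\lambda)$. Since $V^2\le\Psi$,
$$\operatorname{Var}(V_\tau)\le\frac{2\alpha v_0}n+\frac{4\alpha w_0}k\le\frac{6\alpha^2\lambda\Phi(\lambda)}k .$$
The nonnegative martingale $Z-V$ has mean $\alpha\,\mathbb P^*(W>\lambda)\le\alpha\Phi(\lambda)$. Consequently
$$\mathbb E|Z_\tau-\alpha|\le2\alpha\Phi(\lambda)+\alpha\sqrt{6\lambda\Phi(\lambda)/k}.$$
Finally $(\alpha-\hat\alpha)_+\le|Z_\tau-\alpha|$. Indeed, $Z_\tau=\hat\alpha$ if $\tau=\infty$, and the right side exceeds $\alpha$ otherwise. □

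*Proof of Theorem 2.* Suppose that $\lambda\ge2$ satisfies
$$\mathbb E_h\Big[\min\Big(1,\frac{W-W(h)}\lambda\Big)^2\Big]\le\frac1N\quad\text{for all }h.\tag{4}$$
Then Lemma 4 applies to $g=\min(1,W/\lambda)$. By Lemma 5, and since $W\ge2$ on $A$, we have $\mathbb Eg\le1/\lambda\le\Phi(\lambda)/2$. Taking imaginary parts gives
$$\operatorname{err}\ge\tfrac12(\mathbb E^*\sin g-\mathbb E\sin g)\ge\tfrac12\big(\sin1-\tfrac12\big)\Phi(\lambda)\ge\Phi(\lambda)/6.\tag{5}$$
Lemma 5 shows that (4) holds for $\lambda=N$. This proves (a).

For (b), let $\hat\alpha$ be the output without a cap. If $\hat\alpha\ge\alpha/2$, then $\prod(1-K/n)\ge\alpha/2$. The number of calls $n+\sum K$ is then at most $n(1+L+\log2)$, and the cap has no effect. If $\hat\alpha<\alpha/2$, then $(1-\hat\alpha/\alpha)_+\ge1/2$. So the cap at most doubles $(1-\hat\alpha/\alpha)_+$. The capped algorithm is unbiased, so its error is at most four times the bound of Lemma 6.

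For (c), part (a) gives $\Phi(N)\le6\varepsilon$. Apply (b) with $\lambda=N$. □

## 5. A QUEUEING EXAMPLE

Let $X_t=x_0+\xi_1+\dots+\xi_t$ have i.i.d. increments, and suppose that for some $\theta>0$ and $a>1$,
$$\mathbb Ee^{\theta\xi}=1,\qquad\mathbb P(\xi>y)\asymp e^{-a\theta y}\quad(y\ge0).\tag{6}$$
In this section $M$ is large, and constants depend only on $x_0$ and the law of $\xi$. Define $r$ and $\psi$ as follows.

| | $a>2$ | $a=2$ | $1<a<2$ |
|---|---|---|---|
| $r(N)$ | $N^{-1/2}$ | $(\log N/N)^{1/2}$ | $N^{-(1-1/a)}$ |
| $\psi(\lambda)$ | $\lambda^{-2}$ | $\lambda^{-2}\log\lambda$ | $\lambda^{-a}$ |

**Theorem 3.** *Assume (6) and $2\le N\le e^{\theta M/4}$. The infimum of $\operatorname{err}$ over admissible algorithms making at most $N$ calls is of order*
$$\min\big(1,\,M\,r(N)\big).$$
*When $N\ge2L+4$, this order is attained by AMS with $k=\lfloor N/(2L+4)\rfloor$, $n=2k$ and cap $N$. If $a<2$, then moreover $B^2\asymp\alpha^a$.*

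*Proof.* We begin with three consequences of (6).

First, the overshoot of $\xi$ above any level $d\ge0$ has conditional tail at most $Ce^{-a\theta y}$. Optional stopping of $e^{\theta X_t}$ then gives
$$q(x)\le e^{-\theta(M-x)}\ \text{ for all }x,\qquad q(x)\ge ce^{-\theta(M-x)}\ \text{ for }x_0\le x\le M.\tag{7}$$
So $L\asymp M$. The function $q$ is nondecreasing by coupling, and (H) holds.

Second, the drift is negative. From any history, the probability of no further record is therefore at least some $c_0>0$.

Third, the next term $\Delta$ of $W$ satisfies
$$\mathbb P_h(\Delta>b)\le Cb^{-a}\qquad(b\ge1),\tag{8}$$
by (7) and the overshoot bound. Conversely, suppose $h$ ends at a record $y\le M/2$. A first step $\xi>0$ gives $1+\Delta\ge c\min(e^{\theta\xi},e^{\theta M/2})$, so
$$\mathbb P_h(\Delta>b)\ge cb^{-a}\qquad(1\le b\le e^{\theta M/3}).\tag{9}$$

We now show that
$$\Phi(\lambda)\asymp\min\big(1,M\lambda\psi(\lambda)\big)\qquad(2\le\lambda\le e^{\theta M/3}).\tag{10}$$
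From a record $y<M$, the law of the next record under $\mathbb P^*$ has density $(1+\Delta)\mathbf 1_{D^c}$ with respect to its law under $\mathbb P$. Integrating (8) gives
$$\mathbb E_y^*\min(1,\Delta/\lambda)\le C\lambda\psi(\lambda).$$
For $y\le M/2$, (9) gives the reverse inequality with another constant.

By the equality case of (3),
$$c_0\le\mathbb E_y\Delta=\mathbb E^*_y\frac\Delta{1+\Delta}\le\mathbb E_y^*\log(1+\Delta).$$
Summing over records gives $\mathbb E^*R\le L/c_0$. This proves the upper bound in (10).

For the lower bound, note that record increments have bounded conditional mean under $\mathbb P^*$, because $a>1$. Take $\ell=\lfloor c_1M\rfloor$ with $c_1$ small. By Markov's inequality, the $\ell$th record exists and is at most $M/2$ with $\mathbb P^*$-probability at least $1/2$.

Add the terms $\min(1,\Delta_j/\lambda)$, $j\le\ell$, stopping when the sum first reaches $1$. The result is at most $2\min(1,W/\lambda)$, and stopping has probability at most $\Phi(\lambda)$. Thus
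$$2\Phi(\lambda)\ge c\,\ell\,\lambda\psi(\lambda)\big(\tfrac12-\Phi(\lambda)\big),$$
which completes the proof of (10).

From any history, the $j$th subsequent term $\min(1,\Delta/\lambda)$ has second moment at most $C(1-c_0)^{j-1}\psi(\lambda)$, by (8). By Minkowski's inequality, the left side of (4) is at most $C\psi(\lambda)$.

Choose $\lambda=C'Nr(N)$ with $C'$ large. Then (4) holds, $\lambda\psi(\lambda)\asymp r(N)$, and $2\le\lambda\le e^{\theta M/3}$ for large $M$. The lower bound of the theorem follows from (5) and (10).

For AMS we have $k\asymp N/M$. With the same $\lambda$, Theorem 2(b) and (10) give $\operatorname{err}\le CMr(N)$. A nonnegative unbiased estimator always has $\operatorname{err}\le2$. This also settles the range $N<2L+4$, where $Mr(N)\ge c$.

Finally, let $a<2$. On the one hand,
$$s^2\ge\sigma_1^2\ge\mathbb P(\xi\ge M)-\alpha^2\ge c\alpha^a.$$
On the other hand, (6) and (7) give $\sigma_t^2\le Ce^{-a\theta(M-X_{t-1})}\mathbf 1_{\{T\ge t\}}$. Since $\mathbb Ee^{a\theta\xi/2}<1$ by strict convexity,
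$$\mathbb Es\le\sum_t\mathbb E\sigma_t\le C\alpha^{a/2}.$$
Theorem 1 gives $B^2\asymp\alpha^a$. □

**The M/M/1 queue.** Observe the number of clients at departure times, under load $\rho<1$. Then $\mathbb P(\xi\ge j-1)=(\rho/(1+\rho))^j$ for $j\ge0$. So (6) holds with
$$\theta=\log(1/\rho),\qquad a\theta=\log(1+1/\rho),$$
and $a<2$ exactly when $\rho<(\sqrt5-1)/2$. For $\rho=1/2$, the optimal cost times relative variance is of order $(4/3)^M$. The optimal budget for a fixed small error is of order $M^{a/(a-1)}$, where $a/(a-1)\approx2.71$.

This depends on each service being one indivisible step of the simulator. If splitting is also allowed at every arrival, then $W\asymp M$ on $A$, and $O(M^2)$ trajectories suffice by Theorem 2(b).

## 6. COMPARISON WITH EXISTING ALGORITHMS

### 6.1. Classical Splitting and the Price of Adaptivity

One jump is enough for tuned classical splitting to gain a factor of order $L$. The gain holds against every algorithm that does not know where the jump is.

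**Theorem 4.** *For each power of two $m\ge16$, there is a finite family of chains satisfying (H), all with $L\asymp m$, with the following properties.*

*(a) For each chain and each $\varepsilon\in(0,1)$, an admissible classical splitting scheme has $\operatorname{err}\le\varepsilon$ with at most $Cm^2/\varepsilon^3$ calls, where $C$ is universal.*

*(b) If one algorithm, biased or not, makes at most $N$ calls and has $\operatorname{err}\le1/10$ on every chain of the family, then $N\ge m^3/5$.*

*Proof.* Take $x_0=1$ and $M=m+1$. In chain $0$, state $j$ moves to $j+1$ or to $0$ with equal probabilities, so $\alpha=2^{-m}$.

For $1\le J\le m/2$, chain $J$ differs only at state $J$. There, mass $1/(2m^2)$ is moved from the destination $0$ to the destination $J+1+2\log_2m\le M$. In this chain, $q(j)=2^{j-m}$ for $1\le j\le J$, and $q(j)=2^{j-m-1}$ for $J<j\le M$. So (H) holds and $\alpha=2^{1-m}$.

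(a) Apply Lemma 2 with
$$\nu(j)=n\max\big(2^j,\ m2^J\mathbf 1_{\{j\ge J\}}\big),$$
where $j$ is the integer part of the running maximum before the step. For chain $0$, take $\nu(j)=n2^j$. The splitting factors are integers, so the estimator is the classical one.

State $j$ is visited with probability at most $\alpha/q(j)\le2^{2-j}$. The conditional variance of the committor after a step from $j$ is at most $2\cdot4^{j-m}$ if $j\ne J$, and at most $m^24^{J-m}$ if $j=J$. Summing over $j$ gives
$$\operatorname{Var}(\hat\alpha)\le12m\alpha^2/n,\qquad\mathbb EN\le12nm .$$
The choice $n=\lceil48m/\varepsilon^2\rceil$ gives $\operatorname{err}\le\varepsilon/2$.

Now discontinue splitting when it would bring the number of calls above $48nm/\varepsilon$, and let the particles keep their current weights. The estimator stays nonnegative and unbiased. It changes with probability at most $\varepsilon/4$, so its error grows by at most $\varepsilon/2$.

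(b) Under chain $0$, a call makes at most two transitions on average. So for some $J\le m/2$, the run makes on average at most $4N/m$ transitions out of $J$. The runs under chains $0$ and $J$ can then be coupled to differ with probability at most $2N/m^3$.

By Markov's inequality, the event $\{\hat\alpha\ge\frac43\,2^{-m}\}$ has probability at most $0.3$ under chain $0$, and at least $0.7$ under chain $J$. Hence $2N/m^3\ge0.4$. □

### 6.2. Earlier Bounds

Previous optimality results concern particular families of schemes. Glasserman et al. [9] and Lagnoux [13] optimize classical splitting. For the last-particle form of AMS, Guyader, Hengartner and Matzner-Løber [10] obtain asymptotic variance $\alpha^2L/n$ at mean cost $n(L+1)$. They compare it with the Cramér–Rao bound for the data produced by that algorithm. The product $\alpha^2L(L+1)$ is within a factor $1+O(1/L)$ of the square of (1), which binds all admissible algorithms and all processes. Cérou, Delyon, Guyader and Rousset [3] bound the asymptotic variance of AMS for diffusions, uniformly over importance functions.

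The closest antecedent of Theorem 1 is the sharp bound of Webber, Aristoff and Simpson [16]. It concerns weighted ensemble estimates of stationary averages, with a cost per time step, and it involves a mean of conditional standard deviations. Theorem 1 places no condition on the form of the estimator. Its Hardy norm comes from the cost model of [4]: a trajectory is paid for once, which is what makes the rules $\nu$ nondecreasing.

Dean and Dupuis [7] regard exact minimization of the variance as very difficult, and optimize its exponential rate instead. They assume a second-moment bound on the committor at level crossings (their Condition 4). Theorem 3 exhibits light-tailed queues for which no admissible algorithm has cost times variance $\alpha^{2-o(1)}$.

In importance sampling, it is known that variance can overstate the required sample size. See Chatterjee and Diaconis [5] and Bai et al. [1]. The truncation in Lemma 6 follows the idea of [5], and the martingale structure of AMS is from [2].

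Several tools are classical. The duality between $h^1$ and bmo goes back to Fefferman, Garsia and Herz [8, 12]. Martingale control variates such as (2) appear in Henderson and Glynn [11]. The proof of (1) uses the Bellman function method, and the bound is a relative of the weak John–Nirenberg inequalities of Vasyunin and Volberg [14]. Ties between maxima, a different effect of discontinuity, are treated in [2] and by Walter [15].

### 6.3. Scope

Apart from Theorem 4(b), our lower bounds require unbiasedness under non-Markov perturbations of the model. They do not cover methods that pool different trajectories through the Markov property, such as those studied by Cheng and Weare [6]. None of them covers importance sampling, which modifies the simulator.

The scheme of Lemma 2 uses the committor, so it is a benchmark rather than a practical method. AMS needs only $n$, $k$ and an upper bound on $L$ for its cap.

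## 7. CONCLUSION

When trajectories have unit cost, the best variance available to an admissible algorithm is a squared Hardy norm. The first-order condition for the best splitting rule supplies the perturbation that proves the lower bound.

Under (H), the cost of AMS can be reduced by a factor of order $\log(1/\alpha)$ in the worst case. No more is possible within the admissible class, up to constants and the dependence on the accuracy in Theorem 2(c). No single algorithm secures that gain on all chains. For the queues of Section 5, only a constant factor in the error can be gained.
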